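# Tight Limits of Edge Reduction for Tree-Based Convex Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact reduction rules for convex clustering use the dual solution at a parameter $\lambda'$ to eliminate edges whose endpoints are clustered at $(1-\varepsilon)\lambda'$. We determine how much slack in its dual constraint guarantees that an edge can be eliminated, for the Euclidean penalty, weights at most 1, and dimension at least two. On trees with at most $n$ vertices and $\ell$ leaves, and for $\varepsilon\le 1/2$, the worst-case answer has order
$$\min\{\,n\varepsilon,\ \sqrt{n\ell}\,\varepsilon^{3/4},\ \varepsilon^{2^{1-\ell}}\}.$$
Our bounds match up to constants when $\ell$ is fixed, and also when the degrees are bounded and $\ell\ge 2+2\log_2\log_2(1/\varepsilon)$. The Eater rule of Han and Zhang certifies a small constant slack over a step of order $1/n$. On bounded-degree trees, this guarantee is optimal exactly when $\Omega(\sqrt n)$ leaves are allowed. For unit-weight chains we find the exact optimal threshold, which is independent of the length. On cyclic graphs, a constant slack in one dual optimum may fail to certify even a doubly exponentially small step.

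## Introduction

Graph-based Convex Clustering (GCC) produces a clusterpath by solving a convex problem for a sequence of regularization parameters (Hocking et al. 2011). Han and Zhang (2016) shrink each problem in advance by using the previous dual solution. Their Eater rule is exact for tree-based convex clustering (TCC). Their rule for cyclic graphs (CGCC) is inexact. On bounded-degree trees, the Eater rule eliminates every edge whose slack exceeds a constant times $n\varepsilon$, where $\varepsilon$ is the relative step. This guarantee requires finer grids as the dataset grows, so it is natural to ask whether the factor $n$ is necessary.

Earlier work answers this question for scalar data on a unit-weight chain. There the dual path is 1-Lipschitz in each coordinate (Tibshirani and Taylor 2011), so the strong rule is exact (Tibshirani et al. 2012) and slack $2\varepsilon$ suffices. General safe rules enclose the whole dual solution in a Euclidean ball (Wang et al. 2013; Fercoq, Gramfort, and Salmon 2015), as do the Eater rule and a recent rule for the fused lasso (Shang, Chen, and Kong 2024). Adaptive sieving (Yuan et al. 2021) and cluster certification (Jiang and Vavasis 2020) use a solver at the new parameter. To our knowledge, no matching bounds were known for vector data, even on a chain, where the model is the group fused lasso (Bleakley and Vert 2011).

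In this paper, we prove such bounds for the Euclidean penalty on trees (Theorem 3). Our lower bounds are instances in which edges with large slack really split, so they constrain every exact rule, whatever its running time. The results have a mechanical interpretation. A path can shift a dual variable by about $\sqrt\varepsilon$ and supplies power about $\varepsilon^{3/2}$. A branch vertex is a lever that turns a shift $\delta$ into about $\sqrt\delta$, but adds no power. Sustaining a shift $\delta$ costs power about $\delta^2/n$.

Two ingredients have precedents elsewhere. Square-root estimates in the supremum norm are known for the play operator of a ball, a causal analogue of the chain problem (Krejčí 1996). Iterated square roots occur in error bounds for convex quadratic and semidefinite systems (Wang and Pang 1994; Sturm 2000). Our proofs use neither result.

## Overview on The GCC Model and Its Slack

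Let $x_u\in\mathbb R^p$ be data on the vertices of a connected graph with weights $0<w_e\le1$. All vector norms are Euclidean. We write $\hat z=z/\|z\|$, with $\hat0=0$. The GCC model is
$$\min_{\alpha}\ \frac12\sum_u\|\alpha_u-x_u\|^2+\lambda\sum_{uv\in\mathcal E}w_{uv}\|\alpha_u-\alpha_v\|.$$
An edge $uv$ is *fused* at $\lambda$ if the unique solution has $\alpha_u(\lambda)=\alpha_v(\lambda)$. By the KKT conditions, $\alpha$ is optimal if and only if there is a dual flow $F_{uv}=-F_{vu}\in\mathbb R^p$ with
$$x_u-\alpha_u=\sum_{v\sim u}F_{uv},\qquad \|F_{uv}\|\le\lambda w_{uv},\qquad F_{uv}=\lambda w_{uv}\frac{\alpha_u-\alpha_v}{\|\alpha_u-\alpha_v\|}\ \text{ if }\alpha_u\ne\alpha_v. \tag{1}$$
On a tree the flow $F(\lambda)$ is unique. The *slack* of $e$ at $\lambda'$ is $w_e-\|F_e(\lambda')\|/\lambda'$.

**Definition 1.** *Fix $p\ge2$ and $D\ge3$. The critical slack $\sigma(n,\ell,\varepsilon)$ is the supremum of the slack at $\lambda'$ of an edge that is not fused at $(1-\varepsilon)\lambda'$. The supremum is over all data, weights, parameters $\lambda'$, and trees with at most $n$ vertices, at most $\ell$ leaves, and degrees at most $D$.*

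Eliminating all edges with slack above $\sigma$ is exact. Any rule that always eliminates all edges above a smaller threshold makes mistakes.

After rescaling the data, we may assume
$$\lambda'=1,\qquad \lambda=1-\varepsilon\in(0,1),\qquad \tau:=\sqrt{1-\lambda^2}\in[\sqrt\varepsilon,\sqrt{2\varepsilon}].$$
A *branch vertex* is a vertex of degree at least three. A tree with at most $\ell$ leaves has at most $\ell-2$ branch vertices, and its degrees are at most $\ell$.

## Exact Rules for The TCC Model

In this section the tree has at most $n$ vertices, at most $\ell$ leaves, and degrees at most $D$, where $\ell,D\ge2$.

### The Change of The Dual Solution

Define
$$a_u=\alpha_u(\lambda)-\alpha_u(1),\qquad b_{uv}=a_u-a_v,\qquad g_{uv}=F_{uv}(1)-F_{uv}(\lambda).$$
Then $\|g_e\|\le2$ and $a_u=\sum_{v\sim u}g_{uv}$. Thus $g_{uv}$ is the sum of $a$ over the side of the edge containing $u$. For every edge set $H$,
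$$\sum_{e\in H}\langle b_e,g_e\rangle=\sum_{u\in V(H)}\Big\langle a_u,\sum_{v:\,uv\in H}g_{uv}\Big\rangle. \tag{2}$$
For $H=\mathcal E$, the right side is $\sum_u\|a_u\|^2$.

**Lemma 1.** *Every edge satisfies $\langle b,g\rangle\le\varepsilon\|b\|$. If $\|g\|\ge\tau$, then $\langle b,g\rangle\le-\frac12\|b\|(\|g\|^2-\tau^2)$.*

*Proof.* Let $J,J'$ be the values of $\alpha_u-\alpha_v$ at $\lambda$ and at $1$, and let $F,F'$ be the corresponding flows. Then $b=J-J'$, and (1) gives $J=\|J\|F/(\lambda w)$ and $J'=\|J'\|F'/w$. We have $\langle J,g\rangle\le\varepsilon w\|J\|$ and $\langle J',g\rangle\ge\varepsilon w\|J'\|$, which proves the first claim.

Let $\|g\|\ge\tau$. If $J\ne0$, then
$$2\langle F,g\rangle=\|F'\|^2-\|F\|^2-\|g\|^2\le\tau^2-\|g\|^2.$$
If $J'\neq0$, then $2\langle F',g\rangle=\|F'\|^2-\|F\|^2+\|g\|^2\ge\|g\|^2$. The second claim follows from $\lambda w\le w\le1$ and $\|J\|+\|J'\|\ge\|b\|$. ∎

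The next lemma bounds the power supplied by a path, regardless of its length.

**Lemma 2.** *Let $0,1,\dots,m$ be a path whose interior vertices have degree two. Write $b_i=b_{i-1,i}$ and $g_i=g_{i-1,i}$. Then*
$$\sum_{i=1}^m\langle b_i,g_i\rangle-\sum_{i=1}^{m-1}\|a_i\|^2\le\varepsilon(\|a_0\|+\|a_m\|)+4\varepsilon\tau.$$

*Proof.* The case $m=1$ follows from Lemma 1. For $m\ge2$, put $\psi_i=\|g_i\|^2/2$ and $q_i=\psi_i-\psi_{i+1}$. Since $g_{i+1}=g_i+a_i$,
$$q_i-q_{i-1}=\langle b_i,g_i\rangle-\tfrac12(\|a_{i-1}\|^2+\|a_i\|^2),\qquad 2\le i\le m-1. \tag{3}$$
By Lemma 1, this increment is at most $\varepsilon^2$, and it is nonpositive if $\psi_i>\tau^2/2$.

Let $j$ be the last index with $q_j\le\varepsilon\tau$, or $j=1$ if there is none. At every later index, $\psi$ drops by more than $\varepsilon\tau$. Since $\psi\ge0$, at most $\tau/(2\varepsilon)$ indices $i\in(j,m-1]$ have $\psi_i\le\tau^2/2$. Hence
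$$q_{m-1}\le q_j+\tfrac12\varepsilon\tau\le\max\{q_1,0\}+\tfrac32\varepsilon\tau.$$
Reversing the path gives $-q_1\le\max\{-q_{m-1},0\}+\frac32\varepsilon\tau$. It follows that $q_{m-1}-q_1\le3\varepsilon\tau$: use the first bound if $q_1\ge0$, the second if $q_{m-1}\le0$, and their sum otherwise.

By (3), the quantity to be bounded equals
$$q_{m-1}-q_1+\big(\langle b_1,g_1\rangle-\tfrac12\|a_1\|^2\big)+\big(\langle b_m,g_m\rangle-\tfrac12\|a_{m-1}\|^2\big).$$
The two brackets total at most $\varepsilon(\|a_0\|+\|a_m\|)+\varepsilon^2$, and $\varepsilon\le\tau$. ∎

A *$t$-component* is a connected component $H$ of the edges with $\|g_e\|>t$. At most $\ell$ other edges touch $H$, because they lead to distinct leaves. Each of them has $\|g\|\le t$. Therefore
$$\|g_e\|\le\ell t+\sum_{u\in V(H)}\|a_u\|\qquad(e\in H). \tag{4}$$
Let $\Gamma_u=\max_{v\sim u}\|g_{uv}\|$.

**Lemma 3.** *If $\tau\le t<\max_e\|g_e\|$, then some branch vertex $z$ has $t<\Gamma_z\le\sqrt{10\ell^3t}$.*

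*Proof.* Take a $t$-component $H$. For $u\in V(H)$, let $c_u=\sum_{v:\,uv\notin H}g_{uv}$, so that $u$ contributes $\langle a_u,a_u-c_u\rangle$ to (2). If $u$ has degree at most two, then $\|a_u-c_u\|\ge\|c_u\|$. Indeed, either $c_u=0$, or $u$ has one edge in $H$ and one outside. Its contribution is therefore
$$\tfrac12(\|a_u\|^2+\|a_u-c_u\|^2-\|c_u\|^2)\ge\tfrac12\|a_u\|^2.$$
Lemma 1 now gives
$$\sum_{u\in V(H)}\|a_u\|^2+\sum_{e\in H}\|b_e\|(\|g_e\|^2-\tau^2)\le2\sum_{\text{branch }u\in V(H)}\|a_u\|\|c_u\|. \tag{5}$$
If $H$ had no branch vertex, it would be a path with $a=0$. At an endpoint $u$, its edge would then have $\|g\|=\|c_u\|\le t$, a contradiction.

Choose a branch vertex $z\in V(H)$ maximizing $\nu=\|a_z\|$. The right side of (5) is at most $2\nu\ell t$, and $t<\Gamma_z\le2$. If $\Gamma_z\le2\ell t$, then $\Gamma_z^2\le4\ell t$ and we are done.

Otherwise put $t'=\Gamma_z/(2\ell)>t$, and let $K\subseteq H$ be the $t'$-component containing $z$. By (4), $\sum_{V(K)}\|a_u\|\ge\Gamma_z/2$. In particular, (5) forces $\nu>0$. Let $\nu_0=\min_{V(K)}\|a_u\|$. Since $K$ is connected, $\sum_K\|b_e\|\ge\nu-\nu_0$. Using $t'^2\le\Gamma_z/2$ in (5), we get
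$$2\nu\ell t\ge\nu_0\Gamma_z/2+(\nu-\nu_0)(t'^2-\tau^2)\ge\nu(t'^2-\tau^2).$$
Thus $\Gamma_z^2\le4\ell^2(2\ell t+\tau^2)\le10\ell^3t$. ∎

### Edgewise Feasible Regions

**Theorem 1.** *If the tree has $\kappa$ branch vertices, then in every dimension*
$$\max_e\|g_e\|\le\rho:=\min\Big\{\sqrt D\,n\varepsilon,\ \ 6\sqrt{Dn\ell}\,\varepsilon^{3/4},\ \ (10\ell^3)^{1-2^{-\kappa}}\tau^{2^{-\kappa}}\Big\}.$$
*Consequently, the following rule is exact:*
$$\|F_e(\lambda')\|<\lambda w_e-\lambda'\rho\ \Longrightarrow\ e\text{ is fused at }\lambda. \tag{R}$$

*Proof.* *First bound.* By (2) and Lemma 1, $\sum_u\|a_u\|^2\le\varepsilon\sum_u\deg(u)\|a_u\|$. Since $\sum_u\deg(u)^2\le2nD$, we obtain $\sum_u\|a_u\|^2\le2nD\varepsilon^2$. Now sum $a$ over the smaller side of $e$ and apply the Cauchy–Schwarz inequality.

*Second bound.* If $\ell>n\sqrt\varepsilon$, it follows from the first. Otherwise $\ell\tau\le\sqrt{Dn\ell}\,\varepsilon^{3/4}$, so we may assume that $e$ lies in a $\tau$-component $H$.

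Let $U$ consist of $V(H)$ and all vertices of degree other than two, and put $Z^2=\sum_U\|a_u\|^2$. Cutting at $U$ divides the edges outside $H$ into paths. There are at most $2\ell$ of them, since contracting $H$ leaves a tree with at most $\ell$ leaves. If $d_u$ paths end at $u$, then $\sum_U d_u^2\le4D\ell$.

Apply (2) to the whole tree. The edges of $H$ contribute nonpositively by Lemma 1. Lemma 2, applied to each path, gives
$$Z^2\le8\ell\varepsilon\tau+\varepsilon\sum_Ud_u\|a_u\|\le8\ell\varepsilon\tau+2\varepsilon\sqrt{D\ell}\,Z.$$
Hence $Z\le2\varepsilon\sqrt{D\ell}+\sqrt{8\ell\varepsilon\tau}\le5\sqrt{D\ell}\,\varepsilon^{3/4}$. By (4), $\|g_e\|\le\ell\tau+\sqrt nZ$, as required.

*Third bound.* Let $t_0=\tau$ and $t_{j+1}=\sqrt{10\ell^3t_j}$. This sequence increases, and $t_\kappa$ is the third term of $\rho$. If $\max_e\|g_e\|>t_\kappa$, Lemma 3 places a value $\Gamma_z$ of a branch vertex in each interval $(t_j,t_{j+1}]$ for $0\le j\le\kappa$. This would require $\kappa+1$ branch vertices.

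Finally, the premise of (R) implies $\|F_e(\lambda)\|<\lambda w_e$, so $e$ is fused by (1). ∎

Given the solution at $\lambda'$, rule (R) takes $O(np)$ time for all edges together.

## Lower Bounds for The TCC Model

### Realizing A Prescribed Change

We use unit weights and $p=2$. We choose $a$ and $g$ first, and then find data that produce them. With $b_{uv}=a_u-a_v$, call an edge *admissible* if $\|\lambda\hat b+g\|\le1$.

**Lemma 4.** *On any graph, suppose that $g_{uv}=-g_{vu}$, that $a_u=\sum_{v\sim u}g_{uv}$, and that every edge is admissible. Then there are data with $\alpha(\lambda)=a$ and $\alpha(1)=0$, for which $\lambda\hat b+g$ is an optimal flow at $1$.*

*Proof.* Set $x_u=a_u+\lambda\sum_{v\sim u}\hat b_{uv}$. The pair $(a,\lambda\hat b)$ satisfies (1) at $\lambda$, and the pair $(0,\lambda\hat b+g)$ satisfies it at $1$. ∎

When $\|g\|\le1$, each of the following conditions implies admissibility:

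- (A1) $b$ is a nonpositive multiple of $g$.
- (A2) $\|g\|^2+2\max\{\langle\hat b,g\rangle,0\}\le\tau^2$.
- (A3) $\lambda\ge1/2$ and $\langle b,g\rangle\le-\|b\|\|g\|^2$.

### Gadget Construction

Consider a rooted tree with a vector $a_u$ at each vertex. Orient the edges toward the root, and let $g_e$ be the sum of the vectors behind $e$. The *output* $G$ is the sum of all the vectors.

**Definition 2.** *For $\delta,f>0$, this tree is a $(\delta,f)$-gadget if $\|G\|=\delta$, all its edges are admissible, and the edge from its root to a new vertex $z$ is admissible whenever $a_z=-f'\hat G$ with $0\le f'\le f$. Its power is $\delta f$.*

**Lemma 5 (Zigzag).** *Let $1\le L<N$ be integers, and let $T>0$ satisfy $T^2+5T/N\le\tau^2$. A path with $N+L$ vertices, rooted at an end, can be made a $\big(T(1-L^2/N^2),\,TL/N^2\big)$-gadget.*

*Proof.* Let $m=N+L$. For $0\le i\le m$, define
$$g_i=\big(\xi_i,\ T-T(1-i/N)^2\big),$$
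where $\xi_0=\xi_m=0$ and $\xi_i=(-1)^iT/N$ otherwise. Set $a_i=g_i-g_{i-1}$ for $1\le i\le m$, and take $m$ as the root. The edge leaving $i$ carries $g_i$.

For $0<i<m$, this edge has $b=2g_i-g_{i-1}-g_{i+1}$. The first coordinate of $b$ has absolute value at least $2T/N$, and the second equals $2T/N^2$. Therefore
$$\langle\hat b,g_i\rangle\le\frac TN+\frac{2T^2/N^2}{2T/N}=\frac{2T}N.$$
Also $\|g_i\|^2\le T^2+T/N$, so (A2) holds.

The output is $g_m=(0,\delta)$ with $\delta=T(1-L^2/N^2)\le\tau$. On the outgoing edge, $\langle b,g_m\rangle=\delta\big(f'-T(2L-1)/N^2\big)\le0$, so (A2) holds again. ∎

**Lemma 6 (Merge).** *If $f<\delta_1+\delta_2\le1$, a $(\delta_1,f)$-gadget and a $(\delta_2,f)$-gadget can be joined at a new root to form a $(\delta_1+\delta_2-f,f)$-gadget.*

*Proof.* Rotate the gadgets so that both outputs have the same unit direction $\omega$, and give the new root the vector $-f\omega$. The outgoing edge has $b=-(f-f')\omega$, so (A1) applies. ∎

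**Lemma 7 (Lever).** *Let $\varepsilon\le1/2$, and take a $(\delta,f)$-gadget. Suppose that*
$$0<\theta\le1/8,\qquad f\le\theta\delta/2,\qquad \delta\le\Delta,\qquad \Delta^2\le\theta\delta/8.$$
*Adding a new root and a pendant path of $M=\lceil4\Delta^2/(\theta\delta f)\rceil$ vertices gives a gadget with output norm $\Delta$ and power $(1-2\theta)\delta f$.*

*Proof.* Write the old output as $\delta\omega$. Choose $G$ with $\|G\|=\Delta$ and $\langle G,\omega\rangle=(1-\theta)\delta$, and put $h=G-\delta\omega+f\omega$. Then $\langle h,\omega\rangle\in[-\theta\delta,-\theta\delta/2]$. The vectors $h$ and $G$ have the same component orthogonal to $\omega$, so $\|h\|\le\Delta\le1$.

Give the new root the vector $-f\omega$, and each vertex of the pendant path the vector $h/M$. The new output is $G$. The edge from the old root is admissible by definition, and the edges inside the path satisfy (A1).

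The edge from the path to the new root carries $h$ and has $b=h/M+f\omega$. Thus $\|b\|\le2f$ and
$$\langle b,h\rangle\le\Delta^2/M-f\theta\delta/2\le-f\theta\delta/4\le-2f\Delta^2.$$
The outgoing edge has $b=-f\omega+f'\hat G$ with $f'\le(1-2\theta)\delta f/\Delta$. Again $\|b\|\le2f$, and
$$\langle b,G\rangle\le-\theta\delta f\le-2f\Delta^2.$$
Both edges satisfy (A3). ∎

**Lemma 8 (Tail).** *Take a $(\delta,f)$-gadget with $\delta\le\lambda$, and an integer $M\ge\max\{2,2\delta/f\}$. Attach a path $z_1,\dots,z_M$ to its root at $z_1$. There are data on the resulting tree for which all points are fused at $1$, while each edge $z_iz_{i+1}$ is unfused at $\lambda$ and has*
$$\|F_{z_iz_{i+1}}(1)\|=\lambda-\delta\,\frac{(M-i)(M-i+1)}{M(M+1)}.$$
*In particular, its slack is at least $\delta/4$ for $i\le M/2$.*

*Proof.* Set $a_{z_i}=-2(M+1-i)G/(M(M+1))$. All the vectors now sum to zero, and $\|a_{z_1}\|\le f$. The edge $z_iz_{i+1}$ has
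$$b=-\frac{2G}{M(M+1)}\ne0,\qquad g=\frac{(M-i)(M-i+1)}{M(M+1)}\,G.$$
Apply (A1) and Lemma 4. ∎

### The Critical Slack

**Theorem 2.** *Let $n\ge20$, $s\ge1$ and $k\ge0$ be integers, let $0<\varepsilon\le1/2$, and put*
$$y=\min\{n\varepsilon,\ \sqrt{ns}\,\varepsilon^{3/4},\ \varepsilon^{2^{-k-1}}\}.$$
*There is a unit-weight tree with data in $\mathbb R^2$, at most $n$ vertices, at most $s+k+1$ leaves, and degrees at most three, in which at least $1/120$ of the edges have slack at least $y/512$ at $1$ and are unfused at $1-\varepsilon$.*

*Proof.* Put $\Delta=y/128$, $f_0=\varepsilon/12$ and $L_0=\lceil\varepsilon^{-1/2}\rceil\le2\varepsilon^{-1/2}$. For $1\le L\le L_0$, Lemma 5 applies with $N=2L$ and $T=L\varepsilon/3$, because
$$T^2+5T/N\le4\varepsilon/9+5\varepsilon/6\le3\varepsilon/2\le\tau^2.$$
It gives an $(L\varepsilon/4,f_0)$-gadget with $3L$ vertices.

Let $\Lambda=\min\{\lceil6\Delta/\varepsilon\rceil,sL_0\}$, so that $\Lambda\varepsilon/4<1/2$. Write $\Lambda$ as a sum of at most $s$ integers in $[1,L_0]$, and merge the corresponding zigzags by Lemma 6. This gives a $(\delta,f_0)$-gadget with at most $4\Lambda$ vertices and
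$$\Lambda\varepsilon/6\le\delta\le\Lambda\varepsilon/4.$$

*Case 1: $\delta\ge\Delta$.* Attach a tail with $M=6\Lambda$. The tree has at most $10\Lambda\le10(6n/128+1)\le n$ vertices. Lemma 8 supplies $3\Lambda$ edges of the required kind.

*Case 2: $\delta<\Delta$.* Here $\Lambda=sL_0$, so $\delta\ge s\sqrt\varepsilon/6$. The power $P=\delta f_0$ satisfies
$$s\varepsilon^{3/2}/72\le P\le3\delta^3,\qquad \delta^2/P\ge2\Lambda.$$
Define $\Delta_i=2^{-i-7}y^{2^i}$ and $\theta_i=2^{-i-3}$. Then
$$\Delta_0=\Delta,\qquad \Delta_{i+1}\le\Delta_i/2,\qquad \Delta_i^2=\theta_i\Delta_{i+1}/8,\qquad \theta_i\ge16\Delta_i.$$
Let $j$ be the least index with $\Delta_j\le\delta$. Since $\Delta_k\le\sqrt\varepsilon/128\le\delta$, we have $j\le k$.

Apply Lemma 7 with parameters $(\theta_i,\Delta_i)$ for $i=j-1,\dots,0$. The power stays in $[P/2,P]$ because $\sum_i2\theta_i\le1/2$. At stage $i$ the input norm is $\delta'=\max\{\delta,\Delta_{i+1}\}<\Delta_i$. The hypotheses hold because $\Delta_i^2\le\theta_i\delta'/8$ and
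$$f\le P/\delta'\le3\delta'^2\le\theta_i\delta'/2.$$

Put $Q=\Delta^2/P\ge2\Lambda$, and finish with a tail of $M=\lceil4Q\rceil\le5Q$ vertices. Stage $i$ adds at most
$$\frac{8\Delta_i^2}{\theta_iP}+2\le\frac{9\Delta_i^2}{\theta_iP}\le72\cdot2^{-i}Q$$
vertices. The total number is at most
$$2Q+144Q+5Q=151Q\le\frac{151\cdot72}{128^2}\cdot\frac{y^2}{s\varepsilon^{3/2}}\le n.$$
Lemma 8 supplies $\lfloor M/2\rfloor\ge4Q/3$ edges of the required kind, and $4/453>1/120$.

In both cases, the leaves come from the zigzags, the levers and the tail, one from each. ∎

**Theorem 3 (Critical Slack).** *Let $n\ge20$, $\ell\ge2$, $0<\varepsilon\le1/2$, and*
$$\mu=\min\{n\varepsilon,\ \sqrt{n\ell}\,\varepsilon^{3/4},\ \varepsilon^{2^{1-\ell}}\}.$$
*Then*
$$\frac{\mu}{512\sqrt\ell}\le\sigma(n,\ell,\varepsilon)\le11\ell^3\mu.$$
*If $\ell\ge2+2\log_2\log_2(1/\varepsilon)$, then also*
$$\frac\mu{1024}\le\sigma(n,\ell,\varepsilon)\le7\sqrt D\,\mu.$$

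*Proof.* By (R), an edge unfused at $\lambda$ has slack at most $\varepsilon+\rho$, and $\varepsilon\le\mu$. Use $\kappa\le\ell-2$, $\tau\le\sqrt{2\varepsilon}$, and the degree bound $\min\{D,\ell\}$ in Theorem 1. This gives $\rho\le10\ell^3\mu$. Theorem 2 with $s=1$ and $k=\ell-2$ gives the first lower bound.

Under the additional hypothesis, take $s=\lceil\ell/2\rceil$ and $k=\lfloor\ell/2\rfloor-1$. Then $\varepsilon^{2^{-k-1}}\ge1/2$, so $y\ge\mu/2$ in Theorem 2. If $\mu$ equals one of its first two terms, then $\rho\le6\sqrt D\mu$. Otherwise $\mu\ge1/2$, and $\sigma\le1$ suffices. ∎

**Corollary 1.** *Let $n\ge20$, $\ell\ge2$ and $\varepsilon^*=\max\{1/n,(n\ell)^{-2/3}\}$. If $0<c\le1$ and $\varepsilon\le c\varepsilon^*$, then $\sigma(n,\ell,\varepsilon)\le7\sqrt D\,c^{3/4}$. If $\ell\ge2+2\log_2\log_2n$, then $\sigma(n,\ell,\varepsilon^*)\ge2^{-11}$.*

*Proof.* The minimum of $n\varepsilon$ and $\sqrt{n\ell}\,\varepsilon^{3/4}$ equals $1$ at $\varepsilon^*$, and is at most $c^{3/4}$ for $\varepsilon\le c\varepsilon^*$. Apply Theorem 1 for the first claim. For the second, apply Theorem 3 with $\mu\ge1/2$. ∎

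On chains we can also determine the constant.

**Theorem 4 (Optimal Chain Rule).** *Let $0<\lambda<\lambda'$. On a unit-weight chain of any length and in any dimension,*
$$\|F_e(\lambda')\|<\lambda-\sqrt{\lambda'^2-\lambda^2}\ \Longrightarrow\ e\text{ is fused at }\lambda. \tag{R*}$$
*For every larger positive threshold, the implication fails on some chain with data in $\mathbb R^2$.*

*Proof.* The rule follows from (R) with $\kappa=0$. For sharpness, normalize $\lambda'=1$ and take $0<T<\min\{\tau,\lambda\}$. Apply Lemma 5 with $L=1$ and $N$ large, and then Lemma 8 with $M$ large. The first tail edge is unfused at $\lambda$ and has
$$\|F_e(1)\|=\lambda-T(1-N^{-2})\frac{M-1}{M+1}.$$
This can be made arbitrarily close to $\max\{\lambda-\tau,0\}$. ∎

Some remarks on these bounds: *(1) The strong rule has threshold $2\lambda-\lambda'$ and is exact on scalar unit-weight chains. By Theorem 4, it fails in the plane for every $\lambda\in(\lambda'/2,\lambda')$. (2) For fixed $\ell$, the step certified by a constant slack is independent of $n$, but each extra leaf halves the exponent of $\varepsilon$. (3) All points in our examples are fused at $\lambda'$, so the obstruction already occurs at the first step of the clusterpath.*

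## A Lower Bound for CGCC

On a tree, a lever needs a long pendant path to absorb its flow. On a cyclic graph the flow can circulate, and the bound $O(n\varepsilon)$ fails. A *fan* is a path together with a hub adjacent to all its vertices.

**Theorem 5.** *For all $n\ge3$ and $0<\varepsilon<1$, the unit-weight fan on $n$ vertices admits data in $\mathbb R^2$ and an optimal flow at $1$ in which an edge has slack greater than $\varepsilon^{2^{2-n}}$, although it is unfused at $1-\varepsilon$.*

*Proof.* Let $o$ be the hub and $v_0,\dots,v_{k+1}$ the path, where $k=n-3$. Put $\delta_j=\lambda\varepsilon^{2^{-j-1}}$, so that $\delta_j^2=\lambda\delta_{j-1}$ and $\delta_j\ge\delta_{j-1}$. Choose $g_0,\dots,g_k$ with
$$\|g_j\|=\delta_j,\qquad \langle g_j,\hat g_{j-1}\rangle=\delta_{j-1}/2\quad(j\ge1),$$
and set $g_{-1}=g_{k+1}=0$. Sending $g_j$ along $v_jv_{j+1}$ and $g_j-g_{j-1}$ along $ov_j$ defines a circulation.

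Let $\omega_0$ be a unit vector orthogonal to $g_0$, and let $\omega_j=\hat g_{j-1}$ for $j\ge1$. Set $a_o=0$ and $a_{v_j}=-t^j\omega_j$. Then $\hat b_{ov_j}=\omega_j$, and $\hat b_{v_jv_{j+1}}\to-\omega_j$ as $t\downarrow0$. The limiting value of $\|\lambda\hat b+g\|$ is:

- $\lambda\sqrt{1+\varepsilon}<1$ on both edges with $j=0$;
- $\lambda$ on both edges with index $j$, for $1\le j\le k$;
- $\lambda-\delta_k<1-\varepsilon^{2^{2-n}}$ on $ov_{k+1}$.

Fix $t>0$ so that all these norms are below $1$. Subtract the mean from $a$ and multiply it by a small positive number, which preserves every $\hat b$. Add to the circulation the flow on the spanning star with net outflows $a_u$. This correction is arbitrarily small, so the strict inequalities persist. Lemma 4 applies, and $b_{ov_{k+1}}\ne0$. ∎

With ten points, slack $1/2$ therefore does not certify a relative step of $2^{-256}$. The dual optimum of a cyclic graph need not be unique. Theorem 5 concerns rules that accept an arbitrary optimum, and it leaves open what a carefully selected one can achieve.

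## Comparison with The Eater Rule

Let $\Theta$ have rows $x_u-\alpha_u(1)$, let $\widetilde X$ be the centered data matrix, and let the row vector $d_e$ be the centered indicator of one side of $e$. Then $F_e(1)=d_e\Theta$. Write $\lambda_{\max}$ for the least parameter that fuses all points. For $\lambda'=1\le\lambda_{\max}$, the Eater rule eliminates $e$ if
$$\|d_e(\Theta+\tfrac12v^\perp)\|+\tfrac12\|v^\perp\|_F\|d_e\|<w_e. \tag{6}$$
Here $v^\perp$ is the component of $v=\widetilde X/\lambda-\Theta$ orthogonal to $\widetilde X-\Theta$. If $\lambda_{\max}=1$, it is instead the component orthogonal to $d_*^Td_*\widetilde X$, where $d_*$ belongs to an edge of zero slack.

**Its guarantee.** We have $v=(\widetilde X-\Theta)/\lambda+(\varepsilon/\lambda)\Theta$, and the first term vanishes if $\lambda_{\max}=1$. Row $u$ of $\Theta$ has norm at most $\deg(u)$. Hence $\|v^\perp\|_F\le2\varepsilon\sqrt{2nD}$ for $\varepsilon\le1/2$. Since $\|d_e\|\le\sqrt n/2$, rule (6) eliminates every edge with slack above $\sqrt{2D}\,n\varepsilon$.

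Thus, for fixed $D$ and a fixed slack below $2^{-11}$, the Eater rule certifies a step of order $1/n$. By Corollary 1, no exact rule improves this order when $\ell=\Omega(\sqrt n)$. When $\ell=o(\sqrt n)$, rule (R) certifies the larger order $(n\ell)^{-2/3}$.

**A separating example.** Take a unit-weight chain with $n\ge3$ scalar data points whose partial sums are $1,-\frac12,\frac12,-\frac12,\dots$, with final sum $0$. Then $\lambda_{\max}=1$ and $\|\widetilde X\|_F^2=n+\frac12$. For the $r$th edge,
$$\|v^\perp\|_F^2\ge\varepsilon^2\Big(n+\frac12-\frac n{n-1}\Big)\ge\frac{n\varepsilon^2}2,\qquad \|d_r\|^2\ge\frac{\min\{r,n-r\}}2.$$
So (6) requires $\min\{r,n-r\}<16/(n\varepsilon^2)$. For $\varepsilon=0.08$ and $n\ge2500$, the Eater rule eliminates no edge. The threshold in (R*) exceeds $1/2$, so (R*) eliminates all edges but one.

## Conclusion and Future Work

We determined the order of the worst-case slack needed for exact edge reduction on trees under the Euclidean penalty, for fixed $\ell$ and for bounded degree with $\ell\ge2+2\log_2\log_2(1/\varepsilon)$. Between these regimes, our bounds differ by a polynomial in $\ell$, which is at most a polynomial in $\log\log(1/\varepsilon)$. Our examples use prescribed trees with unit weights. It remains open whether minimum spanning trees with Gaussian weights admit better guarantees, and what the corresponding law is for the $\ell_\infty$ penalty.
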